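# A short proof of Cvetković's convergence theorem for the MAOR method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cvetković (J. Comput. Appl. Math. 103 (1999) 281–285) described a region of real parameters in which the MAOR method converges for two-cyclic strictly diagonally dominant matrices. We give a short, complete proof of this theorem. It uses one product of block matrices and the identity $|a|+|b|=\max\{|a+b|,|a-b|\}$ for real numbers.

*AMS classification:* 65F10

*Keywords:* MAOR method; Two-cyclic matrices; Diagonal dominance

## 1. Introduction

Consider a linear system

$$Ax=b \tag{1}$$

whose nonsingular matrix $A\in\mathbb C^{n,n}$ has the two-cyclic form

$$A=\begin{bmatrix}D_1&-H\\-K&D_2\end{bmatrix}, \tag{2}$$

the blocks $D_1$ and $D_2$ being diagonal and invertible.

Hadjidimos, Psimarni and Yeyios [2] extended Young's MSOR method [5] for such systems to the three-parameter MAOR method. Song [3] gave convergence conditions under strict diagonal dominance, and Cvetković [1, Theorem 3] enlarged the admissible region of parameters.

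The only proof of the latter theorem known to us is the original one. It bounds the norm of the iteration matrix by a componentwise study of an extremal vector, and leaves the reader to check that the bound is below one on the stated region. We keep Cvetković's bound, but read it directly off the iteration matrix. We then reduce the remaining check to the statement that two numbers lie in one interval. No result of [1] is assumed.

**Definition 1.** We call $A=(a_{ij})$ *strictly diagonally dominant* (SDD) when $\sum_{j\ne i}|a_{ij}|<|a_{ii}|$ for every $i$.

## 2. MAOR method

Put $B=D_1^{-1}H$, $C=D_2^{-1}K$, $D=\operatorname{diag}(D_1,D_2)$ and

$$L=\begin{bmatrix}0&0\\C&0\end{bmatrix},\qquad U=\begin{bmatrix}0&B\\0&0\end{bmatrix},\qquad \Omega=\begin{bmatrix}\omega_1I&0\\0&\omega_2I\end{bmatrix}.$$

For real $\omega_1,\omega_2,\gamma$ with $\omega_1\omega_2\neq0$, the MAOR iteration is

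$$x^{k+1}=\mathscr Lx^k+(I-\gamma L)^{-1}\Omega D^{-1}b,\qquad k=0,1,\dots, \tag{3}$$

with

$$\mathscr L=(I-\gamma L)^{-1}\bigl(I-\Omega+(\omega_2-\gamma)L+\omega_1U\bigr).$$

Write $s=\gamma\omega_1$. Since $L^2=0$, we have $(I-\gamma L)^{-1}=I+\gamma L$, and so

$$\mathscr L=\begin{bmatrix}I&0\\\gamma C&I\end{bmatrix}\begin{bmatrix}(1-\omega_1)I&\omega_1B\\(\omega_2-\gamma)C&(1-\omega_2)I\end{bmatrix}
=\begin{bmatrix}(1-\omega_1)I&\omega_1B\\(\omega_2-s)C&(1-\omega_2)I+sCB\end{bmatrix}. \tag{4}$$

We claim no novelty for this block form. It is classical for the MSOR method, which is the case $\gamma=\omega_2$ (see [5]), and similar formulas are used in the convergence theory of the related GAOR method (see, e.g., [4]).

## 3. Convergence properties

Each step of (3) multiplies the error by $\mathscr L$. It therefore suffices to show that $\|\mathscr L\|_\infty<1$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Set

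$$u=\|B\|_\infty,\qquad \ell=\|C\|_\infty.$$

Taking row sums in (4), with $\|CB\|_\infty\le\ell u$, gives the bound of [1, Lemma 2]:

$$\|\mathscr L\|_\infty\le\max\Bigl\{|1-\omega_1|+u|\omega_1|,\ \ |1-\omega_2|+\ell\bigl(|\omega_2-s|+u|s|\bigr)\Bigr\}. \tag{5}$$

One observation handles both terms.

**Lemma 2.** *For real $c,x,r$ and $0\le q<1$,*

$$|c-x|+q|x|<r\iff c-r<(1\pm q)x<c+r\ \text{ for both signs}.$$

*In particular, $|1-x|+q|x|<1$ if and only if $0<x<2/(1+q)$.*

**Proof.** Apply $|a|+|b|=\max\{|a+b|,|a-b|\}$ to $a=c-x$ and $b=qx$. For the last assertion take $c=r=1$. □

### 3.1. SDD matrices

A matrix (2) is SDD exactly when $u<1$ and $\ell<1$. As in [1], put

$$t_1=\frac2{1+u},\qquad t_2=\frac2{1+\ell},\qquad t_3=\frac2{1+\ell u},$$

$$f^\pm(x)=\frac{1-|1-x|\pm x\ell}{\ell(1+u)},\qquad g^-(x)=-\frac{1+u}{1-u}\,f^-(x).$$

These functions are defined only for $\ell>0$. When $\ell=0$, case (7) below is void because $t_2=t_3$, and we read (6) as placing no restriction on $\gamma$.

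**Theorem 3** (Cvetković [1]). *For an SDD matrix of the form* (2), *iteration* (3) *converges from every starting vector whenever*

$$0<\omega_1<t_1,\qquad 0<\omega_2<t_2,\qquad -f^-(\omega_2)<\gamma\omega_1<f^+(\omega_2) \tag{6}$$

*or*

$$0<\omega_1<t_1,\qquad t_2\le\omega_2<t_3,\qquad g^-(\omega_2)<\gamma\omega_1<f^+(\omega_2). \tag{7}$$

**Proof.** Since $0<\omega_1<t_1$, the first term in (5) is below one by Lemma 2. If $\ell=0$, the second term is $|1-\omega_2|<1$. Otherwise put

$$r=\frac{1-|1-\omega_2|}{\ell}>0,\qquad \alpha=\omega_2-r,\qquad \beta=\omega_2+r.$$

We need $|\omega_2-s|+u|s|<r$. By Lemma 2, this says that *both $(1-u)s$ and $(1+u)s$ lie in $(\alpha,\beta)$*. The definitions read

$$-f^-(\omega_2)=\frac{\alpha}{1+u},\qquad g^-(\omega_2)=\frac{\alpha}{1-u},\qquad f^+(\omega_2)=\frac{\beta}{1+u}. \tag{8}$$

Moreover $\ell\alpha=|1-\omega_2|+\ell\omega_2-1$, so by Lemma 2 we have $\alpha<0$ exactly when $\omega_2<t_2$.

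Under (6), the interval $(\alpha,\beta)$ contains $0$ and $(1+u)s$. It therefore contains $(1-u)s$, which lies between them.

Under (7), we have $0\le\alpha<(1-u)s$. Hence $s>0$ and $\alpha<(1-u)s\le(1+u)s<\beta$.

In both cases $\|\mathscr L\|_\infty<1$. □

**Comments and remarks.** Compared with [1], the product (4) replaces the extremal vector, the two families of component equations and the substitution of one estimate into the other. Lemma 2 supplies the verification omitted there, with no splitting according to the signs of $1-\omega_1$, $1-\omega_2$, $s$ and $\omega_2-s$.

The proof also explains the constants in the theorem. Assume $0\le u<1$ and $0<\ell<1$. The threshold $t_2$ is the point at which $\alpha$ changes sign. For $\omega_2\ge t_2$ we have $\ell\alpha=(1+\ell)\omega_2-2$ and $\ell\beta=2-(1-\ell)\omega_2$, so (8) gives

$$f^+(\omega_2)-g^-(\omega_2)=\frac{4-2(1+\ell u)\omega_2}{\ell(1-u^2)}.$$

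Thus $\omega_2<t_3$ says precisely that the interval for $\gamma\omega_1$ in (7) is nonempty.

Under the same assumptions the argument can be reversed. If both terms in (5) are below one, then $0<\omega_1<t_1$, $0<\omega_2<2$ and $(1\pm u)s\in(\alpha,\beta)$. By (8) and the last display, (6) or (7) holds. Furthermore, equality in (5) is attained by the $2\times2$ system with $C=\ell$ and $B=\pm u$, the sign being chosen so that $(1-\omega_2)sB\ge0$. Hence (6) and (7) describe exactly the parameters for which $\|\mathscr L\|_\infty<1$ for all matrices (2) with the given $u$ and $\ell$. This concerns contraction in the maximum norm, and does not say that the conditions are necessary for convergence.
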